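# Optimal Worst-Case Complexity of Deterministic First Order Methods for Composite Non-Lipschitzian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case complexity of deterministic first order methods for the unconstrained minimization of a nonnegative smooth nonconvex function plus penalties $\varphi(\|A_jx-c_j\|^p)$, where $\varphi$ is smooth and concave and $0<p\le1$. The matrix is accessed through matrix-vector products, and the dimensions are unrestricted. If each block $A_j$ has at most $d$ rows, then finding an $\epsilon$ KKT point, with tolerance $\epsilon$ on each block, takes
$$\Theta\big(\epsilon^{-2}\min\{d^{1/3},\ \epsilon^{p/2-1}\}\big)$$
gradients and products. For scalar terms this is $\Theta(\epsilon^{-2})$ for every $p$, as in smooth optimization, whereas the known bound for smoothing methods is $O(\epsilon^{p-4})$. The upper bound stores some rows of the matrix, and arithmetic on them is not counted. A version with closed-form steps and no stored rows needs $O(\epsilon^{p/2-3})$ products for any $d$. We prove two further lower bounds for deterministic methods. Making the gradient of the usual smoothing function small takes $\Omega(\epsilon^{p/2-3})$ oracle calls even for $d=1$, and finding a stationary pair of a nonconvex-concave saddle problem takes $\Omega(\epsilon^{-5/2})$ calls.

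**Key words.** non-Lipschitzian optimization, smoothing approximation, quadratic regularization, worst-case complexity, lower bound

## 1. Introduction

Penalties that are not Lipschitz continuous at the origin are used to make a solution, or a linear image of it, exactly sparse. Their smooth approximations have very large curvature, and it is natural to ask how much a first order method must pay for this. We answer the question for the problem

$$\min_{x\in\mathbb R^n} f(x):=H(x)+\sum_{j=1}^m\varphi(\|r_j(x)\|^p),\qquad r_j(x):=A_jx-c_j. \tag{1.1}$$

Here $0<p\le1$, the function $H:\mathbb R^n\to[0,\infty)$ has an $L$-Lipschitz gradient, and each $A_j$ has at most $d$ rows. The matrix $A$ obtained by stacking the blocks satisfies $\|A\|\le\sigma$. We make the following assumption on the penalty.

$(A_\varphi)$ The function $\varphi$ is concave and nondecreasing on $[0,\infty)$ and has a Lipschitz continuous derivative. Moreover, $\varphi(0)=0$ and $\alpha:=\varphi'(0)>0$.

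The standard sparsity penalties satisfy $(A_\varphi)$; see Appendix A. Problem (1.1) includes $\ell_p$ regression, anisotropic and isotropic nonconvex total variation, and group sparse models with overlapping groups.

Bian and Chen [3] studied the case $A=I$, $c=0$, $d=1$. Their smoothing quadratic regularization (SQR) algorithm takes closed-form steps and finds an $\epsilon$ scaled stationary point in $O(\epsilon^{-2})$ iterations. This is the optimal order for smooth problems [6]. For $p=1$, a variant finds an $\epsilon$ Clarke stationary point in $O(\epsilon^{-3})$ iterations.

For penalties composed with a matrix, the order $\epsilon^{-2}$ has been obtained by methods whose subproblems contain the whole matrix [4, 7]. Those results do not bound the number of products with $A$. Liu, Ma, Dai, and Zhang [17] proved that a smoothing method finds an $\epsilon$ KKT point in $O(\epsilon^{p-4})$ iterations, for one-sided residuals over a polyhedron. Wang and Chen [21] recently obtained the same order for a smoothing gradient method on manifolds. At $p=1$ this is the order $\epsilon^{-3}$ known for weakly convex penalties [5]. When the penalty is a norm, saddle point methods [11, 15, 18] achieve $\epsilon^{-5/2}$ up to logarithmic factors, with constants that depend on the diameter of the dual set. Lower bounds for related problems are known in terms of a condition number [14, 16, 20, 22]. We are not aware of matching bounds for (1.1).

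In this paper, we count oracle calls, each of which supplies a value and a gradient of $H$ and one product with each of $A$ and $A^T$. We prove that the optimal deterministic complexity of finding an $\epsilon$ KKT point (Definition 2.1), uniformly in $n$ and $m$, is

$$\mathcal N_d(\epsilon)=\Theta\big(\epsilon^{-2}\min\{d^{1/3},\ \epsilon^{p/2-1}\}\big). \tag{1.2}$$

There are no logarithmic factors, and nothing is assumed about the rank or the conditioning of $A$. For blocks of bounded size, neither nonsmoothness nor the loss of Lipschitz continuity changes the order $\epsilon^{-2}$. This remains true for a stronger criterion modeled on [17]. For unrestricted blocks, the order is $\epsilon^{p/2-3}$, and it is attained with closed-form steps.

The same construction gives two more lower bounds for deterministic methods. First, the usual stopping test of smoothing methods requires $\Omega(\epsilon^{p/2-3})$ calls even when $d=1$. No deterministic method that relies on this test can therefore reach the order $\epsilon^{-2}$. Second, the exponent $5/2$ of the saddle point methods cannot be improved, even with bilinear coupling and a Euclidean ball as the dual set.

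The upper bound rests on a simple observation. A block with a small residual does not need the stiff smoothed penalty, since a mild quadratic suffices until the residual reaches $\epsilon/4$. At that time we read the rows of the block and switch to a smoothed penalty that is still zero there. Each switch lowers the merit function, so few blocks are ever read.

Several other ingredients come from earlier work. Linearizing a concave penalty is standard [23], and so is accelerating smoothed subproblems [8]. Our inner solver is the accumulative regularization of [1, 13]. The lower bound starts from the chain function of [6], inserts linear paths between its links as in [14, 16, 20, 22], and hides coordinates by rotations as in [6, 19]. Its new ingredient is a term that prevents a method from exploiting the tolerance on the residuals. For matrix games, the benefit of learning part of a matrix was shown in [9], and hard instances with a limited number of rows were used in [12].

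Section 2 defines the problem class and the smoothing. Section 3 presents a selective SQR algorithm, and section 4 accelerates it. Section 5 proves the lower bounds.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\epsilon\in(0,1]$. Constants may depend on $p,\varphi,L,\sigma$ and on an upper bound $\Delta$ for the initial objective value. They never depend on $\epsilon,d,m$, or $n$.

## 2. Stationarity and smoothing approximation

Put $\psi(t)=\varphi(t^p)$ and $\Psi(z)=\psi(\|z\|)$. The function $\psi$ is concave and nondecreasing, and

$$0<\varphi(1)\epsilon^p\le\psi(\epsilon)\le\alpha\epsilon^p. \tag{2.1}$$

For $z\ne0$, the limiting subdifferential $\partial\Psi(z)$ consists of the vector $\psi'(\|z\|)z/\|z\|$. The set $\partial\Psi(0)$ is the whole space if $p<1$, and the ball of radius $\alpha$ if $p=1$.

**Definition 2.1.** A point $x$ is an *$\epsilon$ KKT point* of (1.1) if there are $y=(y_j)$ and $z=(z_j)$ such that

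$$\|\nabla H(x)+A^Ty\|\le\epsilon \tag{2.2}$$

and, for every $j$,

$$y_j\in\partial\Psi(z_j),\qquad \|r_j(x)-z_j\|\le\epsilon,\qquad |\langle y_j,r_j(x)-z_j\rangle|\le\alpha\epsilon^p. \tag{2.3}$$

It is a *strong* $\epsilon$ KKT point if one can take $z_j=r_j(x)$ when $\|r_j(x)\|>\epsilon$, and $z_j=0$ otherwise.

The strong notion is the two-sided unconstrained analogue of the one in [17]. For $\epsilon=0$, in the setting of [3], the definition gives the scaled stationary points if $p<1$ and the Clarke stationary points if $p=1$. The last inequality in (2.3) is automatic when $p=1$. More generally,

$$\|y_j\|\le\alpha\epsilon^{p-1} \tag{2.4}$$

implies that $y_j\in\partial\Psi(0)$ and that the last inequality in (2.3) follows from the preceding one.

**Definition 2.2.** Fix $p,\varphi$ and $L,\sigma,\Delta>0$. Let $\mathcal P_d$ be the class of instances of (1.1), with arbitrary $n$ and $m$, together with a starting point $x^0$ such that $f(x^0)\le\Delta$. A method knows all the data except $H$ and $A$. An *oracle call* at an arbitrary pair $(x,y)$ returns $H(x)$, $\nabla H(x)$, $Ax$, and $A^Ty$. We denote by $\mathcal N_d(\epsilon)$ the least number of calls with which a deterministic method finds an $\epsilon$ KKT point of every instance in $\mathcal P_d$.

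Our smoothing differs from that of [3] in being flat near the origin. Define

$$\chi(t)=\begin{cases}0,&t\le0,\\ t^2/2,&0\le t\le1,\\ t-1/2,&t\ge1,\end{cases}$$

and put

$$\theta(r)=\frac{3\epsilon}4+\frac\epsilon2\,\chi\Big(\frac{2\|r\|}\epsilon-1\Big),\qquad \tilde\psi(r)=\psi(\theta(r))-\psi(3\epsilon/4).$$

Let $\Lambda$ be a parameter with

$$0<\Lambda\le\psi(\epsilon)/\epsilon^2. \tag{2.5}$$

**Proposition 2.3.**

(i) The function $\theta$ is convex, $\theta(r)\ge\max\{\|r\|,3\epsilon/4\}$, $\|\nabla\theta\|\le1$, and $\nabla\theta$ is $(2/\epsilon)$-Lipschitz. If $\|r\|\ge\epsilon$, then $\theta(r)=\|r\|$. If $\|r\|\le\epsilon/2$, then $\tilde\psi(r)=0$.

(ii) $\max\{\psi(\|r\|)-\psi(\epsilon),0\}\le\tilde\psi(r)\le\psi(\|r\|)$.

(iii) $0\le\psi'(t)\le\alpha\epsilon^{p-1}$ for $t\ge3\epsilon/4$. Moreover, $\Lambda\epsilon\le\alpha\epsilon^{p-1}$, and $\psi(t)\ge\Lambda\epsilon t$ for $0\le t\le\epsilon$.

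*Proof.* See Appendix B. ∎

For $S\subseteq\{1,\dots,m\}$, define the merit function

$$F_S(x)=H(x)+\frac\Lambda2\sum_{j\notin S}\|r_j(x)\|^2+\sum_{j\in S}\tilde\psi(r_j(x)),$$

and let $S(x)=\{j:\|r_j(x)\|\ge\epsilon/4\}$. The next lemma bounds the number of steps and the number of selected blocks together.

**Lemma 2.4.** Let $\eta>0$, $S_0\supseteq S(x^0)$, and $S_{i+1}=S_i\cup S(x^{i+1})$. Suppose that for $0\le i<k$,

$$\|x^{i+1}-x^i\|\le\frac\epsilon{4\sigma},\qquad F_{S_i}(x^{i+1})\le F_{S_i}(x^i)-\eta.$$

Then $F_{S_k}(x^k)\le f(x^0)$ and $k\le\Delta/\eta$. If $S_0=S(x^0)$, then also $|S_k|\le36\Delta/(\Lambda\epsilon^2)$.

*Proof.* Proposition 2.3(ii) and (iii) give $F_{S_0}(x^0)\le f(x^0)$. If $j\in S_{i+1}\setminus S_i$, then $\|r_j(x^i)\|<\epsilon/4$, and hence
$$\epsilon/4\le\|r_j(x^{i+1})\|<\epsilon/2.$$
Moving $j$ into the index set replaces a term of size at least $\Lambda\epsilon^2/32$ by zero. Therefore

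$$0\le F_{S_k}(x^k)\le f(x^0)-k\eta-\frac{\Lambda\epsilon^2}{32}|S_k\setminus S_0|.$$

Each $j\in S(x^0)$ contributes at least $\psi(\epsilon/4)\ge\Lambda\epsilon^2/4$ to $f(x^0)$. Thus $|S(x^0)|\le4\Delta/(\Lambda\epsilon^2)$, and the claims follow. ∎

When $p<1$, problem (1.1) may have trivial stationary points with large objective values. The outputs of our algorithms also satisfy the descent condition

$$H(x)+\sum_{j=1}^m\max\{\psi(\|r_j(x)\|)-\psi(\epsilon),0\}\le f(x^0). \tag{2.6}$$

The lower bounds do not require (2.6).

## 3. Selective smoothing quadratic regularization algorithm

### 3.1. Proposed algorithm

Given $x^k$ and $S_k$, let $H_k=H+\frac\Lambda2\sum_{j\notin S_k}\|r_j\|^2$ and

$$Q_k(x)=H_k(x^k)+\langle\nabla H_k(x^k),x-x^k\rangle+\frac\beta2\|x-x^k\|^2+\sum_{j\in S_k}\tilde\psi(r_j(x)). \tag{3.1}$$

Once the blocks in $S_k$ are stored, two oracle calls determine $Q_k$ completely.

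> **Selective SQR Algorithm.**
>
> **Step 0: Initialization.** Set $\Lambda=\varphi(1)$, $\beta=2(L+\Lambda\sigma^2)$, $\rho=\min\{\epsilon/(4\sigma),\epsilon/(3\beta)\}$, $S_0=S(x^0)$, and $k=0$.
>
> **Step 1: Reading new blocks.** For each $j\in S_k$ not yet stored, obtain the rows of $A_j$ by multiplying $A^T$ with coordinate vectors.
>
> **Step 2: Trial point.** Find $u$ with $\|u-x^k\|\le\rho$ and $Q_k(u)\le Q_k(x^k)$ such that either $\|u-x^k\|=\rho$ or $\|\nabla Q_k(u)\|\le\epsilon/2$.
>
> **Step 3: Test and update.** If $\|\nabla Q_k(u)\|\le\epsilon/2$, return $u$. Otherwise set $x^{k+1}=u$ and $S_{k+1}=S_k\cup S(u)$, increase $k$ by one, and go to Step 1.

The choice of $\Lambda$ satisfies (2.5) by (2.1). Any minimizer of $Q_k$ on the ball is admissible in Step 2. Remark 3.2 shows that global minimization is unnecessary.

### 3.2. Theoretical results

**Theorem 3.1.** On every instance in $\mathcal P_d$, the selective SQR algorithm returns a strong $\epsilon$ KKT point satisfying (2.6). The number of oracle calls is at most

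$$2+\frac{8\Delta}{\beta\rho^2}+\frac{36d\Delta}{\varphi(1)\epsilon^2}=O(d\epsilon^{-2}).$$

*Proof.* Since $\nabla H_k$ is $(\beta/2)$-Lipschitz,

$$F_{S_k}(u)\le Q_k(u)-\frac\beta4\|u-x^k\|^2\le F_{S_k}(x^k)-\frac\beta4\|u-x^k\|^2.$$

Every nonfinal iteration has $\|u-x^k\|=\rho$, so Lemma 2.4 applies with $\eta=\beta\rho^2/4$. Each iteration uses two calls, and each stored block uses at most $d$. This proves the bound on the number of calls.

At the final iteration,

$$\|\nabla F_{S_k}(u)\|\le\|\nabla Q_k(u)\|+\tfrac32\beta\rho\le\epsilon.$$

This is (2.2) with $y_j=\Lambda r_j(u)$ for $j\notin S_k$ and $y_j=\nabla\tilde\psi(r_j(u))$ for $j\in S_k$. For $j\notin S_k$ we have $\|r_j(u)\|\le\epsilon/2$, so every $y_j$ satisfies (2.4) by Proposition 2.3. If $\|r_j(u)\|>\epsilon$, then $j\in S_k$ and $y_j=\nabla\Psi(r_j(u))$. Hence $u$ is a strong $\epsilon$ KKT point. Finally, (2.6) follows from $F_{S_k}(u)\le f(x^0)$ and Proposition 2.3(ii). ∎

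**Remark 3.2.** Step 2 can be carried out by gradient descent on $Q_k$, with the last step cut at the boundary of the ball. For almost every $t\ge3\epsilon/4$, we have $|\psi''(t)|=O(t^{2p-2}+t^{p-2})=O(\epsilon^{p-2})$. Thus $\nabla Q_k$ is $O(\epsilon^{p-2})$-Lipschitz, and each uncut step lowers $Q_k$ by $\Omega(\epsilon^{4-p})$. The decreases of the models sum to at most $\Delta$, so there are $O(\epsilon^{p-4})$ inner steps in total.

These steps lie in the span of $\nabla H_k(x^k)$ and the $O(d\epsilon^{-2})$ stored rows. They can be performed on coefficients by using the Gram matrix of these vectors. Forming that matrix and recovering $u$ at most doubles the number of calls. The remaining arithmetic is $O(n+md)$ per call, plus a total that is polynomial in $d/\epsilon$ and independent of $n$ and $m$.

## 4. Accelerated algorithm

A larger $\Lambda$ reduces the number of stored blocks but makes $F_S$ stiffer. We balance the two costs by solving convex models with an accelerated method.

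Put $t_j=\theta(r_j(x^k))$. In this section the model is

$$\begin{aligned}Q_k(x)={}&H(x^k)+\langle\nabla H(x^k),x-x^k\rangle+\frac L2\|x-x^k\|^2+\frac\Lambda2\sum_{j\notin S_k}\|r_j(x)\|^2\\&+\sum_{j\in S_k}\Big[\tilde\psi(r_j(x^k))+\psi'(t_j)\big(\theta(r_j(x))-t_j\big)\Big].\end{aligned} \tag{4.1}$$

It is differentiable and $L$-strongly convex, and $Q_k(x^k)=F_{S_k}(x^k)$. By the smoothness of $H$ and the concavity of $\psi$,

$$F_{S_k}(x)\le Q_k(x)-\sum_{j\in S_k}B_j(x),\qquad B_j(x):=\int_{t_j}^{\theta(r_j(x))}\big(\psi'(t_j)-\psi'(t)\big)\,dt\ge0. \tag{4.2}$$

The inner solver is given by the following known result; see [1, 13].

**Proposition 4.1.** Let $Q=Q^{(1)}+Q^{(2)}$ be $L$-strongly convex. Suppose that both summands are convex and differentiable, and that $\nabla Q^{(1)}$ is $\beta$-Lipschitz with $\beta\ge L$. From any $x$, one can compute $u$ with

$$\|\nabla Q(u)\|^2\le L\,(Q(x)-\min Q)$$

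by $O(\sqrt{\beta/L})$ evaluations of $\nabla Q^{(1)}$ and proximal steps for $Q^{(2)}$.

*Proof.* See Appendix B. ∎

The algorithm has two versions.

- In the *storing version*, $S_0=S(x^0)$, the blocks in $S_k$ are stored as in section 3, and $Q^{(2)}$ is the last sum in (4.1). Its proximal steps are strongly convex problems that need no oracle calls. Here $\beta=L+\Lambda\sigma^2$.
- In the *matrix-free version*, $S_0=\{1,\dots,m\}$, no rows are stored, and $Q^{(2)}=0$. All steps have closed form. By Proposition 2.3 we may take $\beta=L+2\alpha\sigma^2\epsilon^{p-2}$.

> **Accelerated SQR Algorithm.**
>
> **Step 0: Initialization.** Choose a version and a parameter $\Lambda$ satisfying (2.5). Set $k=0$, $\rho=\epsilon/(4\sigma)$, and
> $$\eta=\min\Big\{\frac{L\rho^2}{12},\ \frac{\epsilon^2}{324L},\ \frac{\epsilon^2}{2\sigma}\Big\}.$$
>
> **Step 1: Trial point.** Compute $u$ by applying Proposition 4.1 to $Q_k$, starting from $x^k$.
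>
> **Step 2: Test.** If $F_{S_k}(x^k)-F_{S_k}(u)\le\eta$, return $u$.
>
> **Step 3: Update.** Set $x^{k+1}=x^k+\min\{1,\rho/\|u-x^k\|\}(u-x^k)$ and $S_{k+1}=S_k\cup S(x^{k+1})$. Increase $k$ by one and go to Step 1.

**Theorem 4.2.** On every instance in $\mathcal P_d$, both versions return an $\epsilon$ KKT point satisfying (2.6) after $O(\epsilon^{-2})$ evaluations of $H$ and $\nabla H$. The matrix-free version makes $O(\epsilon^{p/2-3})$ oracle calls. The storing version makes $O(\epsilon^{-2}(\sqrt{1+\Lambda}+d/\Lambda))$ calls, with a constant independent of $\Lambda$. Consequently,

$$\mathcal N_d(\epsilon)=O\big(\epsilon^{-2}\min\{d^{1/3},\epsilon^{p/2-1}\}\big).$$

*Proof.* Let $\delta_k=Q_k(x^k)-\min Q_k$. Strong convexity and $\|\nabla Q_k(u)\|^2\le L\delta_k$ give

$$Q_k(x^k)-Q_k(u)\ge\frac{\delta_k}2,\qquad \|u-x^k\|^2\le(1+\sqrt2)^2\frac{\delta_k}L\le\frac{6\delta_k}L. \tag{4.3}$$

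We first count the iterations. In a nonfinal iteration with $x^{k+1}=u$, the function $F_{S_k}$ decreases by more than $\eta$. If the step is shortened, then by (4.2), (4.3), and the convexity of $Q_k$, it decreases by at least

$$\frac{\rho}{\|u-x^k\|}\cdot\frac{\delta_k}2\ge\frac{L\rho\|u-x^k\|}{12}\ge\eta.$$

By Lemma 2.4 there are at most $1+\Delta/\eta=O(\epsilon^{-2})$ iterations. Each uses $O(1)$ evaluations of $H$ and $\nabla H$, and $O(\sqrt{\beta/L})$ products. The storing version uses at most $36d\Delta/(\Lambda\epsilon^2)$ further calls to read rows. This proves the stated counts.

Next we examine the output $u$. By (4.2), (4.3), and the test in Step 2,

$$\frac{\delta_k}2+\sum_{j\in S_k}B_j(u)\le\eta. \tag{4.4}$$

Thus $\|u-x^k\|^2\le12\eta/L\le\rho^2$, and so $\|r_j(u)\|\le\epsilon/2$ for $j\notin S_k$. Put $\hat y_j=\Lambda r_j(u)$ for $j\notin S_k$, and $\hat y_j=\psi'(t_j)\nabla\theta(r_j(u))$ for $j\in S_k$. These vectors satisfy (2.4), and

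$$\|\nabla H(u)+A^T\hat y\|\le\|\nabla Q_k(u)\|+2L\|u-x^k\|\le9\sqrt{L\eta}\le\epsilon/2. \tag{4.5}$$

If $\|r_j(u)\|\le\epsilon$, take $z_j=0$ and $y_j=\hat y_j$. Otherwise $j\in S_k$. In that case let $s_j=\|r_j(u)\|=\theta(r_j(u))$, let $t_j'$ be the point of $[s_j-\epsilon,s_j+\epsilon]$ nearest to $t_j$, and take

$$z_j=t_j'\,\frac{r_j(u)}{s_j},\qquad y_j=\psi'(t_j')\,\frac{r_j(u)}{s_j}.$$

The point $t_j'$ lies between $s_j$ and $t_j$, so $t_j'\ge3\epsilon/4$. Hence (2.4) and (2.3) hold for all $j$.

If $t_j'=t_j$, then $y_j=\hat y_j$. If not, the interval between $t_j'$ and $s_j$ has length $\epsilon$. On this interval, $|\psi'(t_j)-\psi'(t)|\ge|\psi'(t_j)-\psi'(t_j')|$ because $\psi'$ is monotone. In both cases, $\|y_j-\hat y_j\|\le B_j(u)/\epsilon$. By (4.4),
$$\|A^T(y-\hat y)\|\le\sigma\eta/\epsilon\le\epsilon/2.$$
Together with (4.5), this gives (2.2). Since $F_{S_k}(u)\le F_{S_k}(x^k)\le f(x^0)$, condition (2.6) follows as before.

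Finally, suppose that $d^{2/3}\le\psi(\epsilon)/\epsilon^2$. The storing version with $\Lambda=d^{2/3}$ then makes $O(d^{1/3}\epsilon^{-2})$ calls, and $d^{1/3}\le\sqrt\alpha\,\epsilon^{p/2-1}$ by (2.1). In the opposite case, $\sqrt{\varphi(1)}\,\epsilon^{p/2-1}\le d^{1/3}$, and we use the matrix-free version. ∎

## 5. Lower bounds

### 5.1. Hard instances

Let $T,q\ge1$ be integers, let $1\le K\le T$, and put $N=3qT$. Split $v\in\mathbb R^N$ into $T$ consecutive groups $v^1,\dots,v^T$ of length $3q$. Define

$$a_i=\frac1{\sqrt q}\sum_{l=1}^qv^i_l,\qquad b_i=\frac1{\sqrt q}\sum_{l=2q+1}^{3q}v^i_l,\qquad b_0=1.$$

Define $D\in\mathbb R^{N\times N}$ by $(Dv)_l=0$ if $l$ is the last index of a group, and $(Dv)_l=(v_{l+1}-v_l)/2$ otherwise. Then $\|D\|\le1$. Let $P$ be the orthogonal projector onto $\ker D$, which consists of the vectors that are constant on each group.

Let $\zeta(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Put

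$$g(b,a)=\zeta(b)\,\zeta\Big(\frac{4+a}8\Big)-\zeta(-b)\,\zeta\Big(\frac{4-a}8\Big),\qquad G(v)=\sum_{i=1}^Tg(b_{i-1},a_i),$$

$$R(v)=\sum_{i=1}^T\chi\big(a_i-2-\chi(b_i-1)\big),\qquad \Gamma(t)=t-K\chi(t/K-1),$$

and, with $W=\Gamma\circ R$,

$$h(v)=-G(v)-W(v)+W(-v). \tag{5.1}$$

The function $G$ is a version of the chain in [6]. It is not sufficient here, because a small $\|Dv\|$ still allows $|a_i|$ to be large while $b_i=0$, and $G$ is flat there. The terms $W(\pm v)$ restore a slope in that region. They vanish on $\ker D$, and $\Gamma$ limits both their values and their gradients.

Let $l_1<\dots<l_{qT}$ be the indices that lie in the middle third of a group. Let $X_k$ be the span of the first $l_k$ coordinate vectors.

**Proposition 5.1.**

(i) $|h|\le5T/2$, and the gradient of $h+\|D\cdot\|^2$ is Lipschitz continuous with an absolute constant $C_0$.

(ii) If $u,v\in X_k$ and $k<qT$, then $\nabla h(v)$, $Dv$, $D^Tu$, and $D^TDv$ lie in $X_{k+1}$. If $v\in X_{qT}$, then $b_T=0$.

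(iii) If $b_T=0$ and $\|P\nabla h(v)\|\le1/30$, then $\|Dv\|\ge\sqrt K/(3q)$ and $\|\nabla h(v)\|\le16\sqrt K$.

(iv) For every $v$ there is $w$ with $Dw=Dv$, $\|w\|\le6q\|Dv\|$, and $|\langle\nabla h(v),w\rangle|\le13T$.

*Proof.* See Appendix B. ∎

Set

$$\ell=L/C_0,\qquad s=30\epsilon/\ell,\qquad T=\lfloor\Delta/(5\ell s^2)\rfloor.$$

For small $\epsilon$ we have $T=\Theta(\epsilon^{-2})$. Let $U,V\in\mathbb R^{2N\times N}$ have orthonormal columns. Let $E$ be a matrix with $2N$ orthonormal columns, whose rows are partitioned into blocks. Consider the instance with $x^0=0$, all $c_j=0$, and

$$H(x)=\ell s^2\Big(h(v)+\|Dv\|^2+\frac{5T}2\Big),\qquad v=\frac{V^Tx}s,\qquad A=\sigma EUDV^T. \tag{5.2}$$

By Proposition 5.1(i), $H\ge0$, $\nabla H$ is $L$-Lipschitz, and $f(0)\le\Delta$. Also $\|A\|\le\sigma$.

**Lemma 5.2.** There are constants $0<\kappa_1\le1$ and $C_1$ with the following property. Fix $q\le1/\epsilon$, $1\le K\le T$, the matrix $E$, and a deterministic method that makes fewer than $qT$ calls. Then $U$ and $V$ can be chosen so that, whenever the output $x$ satisfies (2.2) for some $y$, the vector $r=Ax$ satisfies

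$$\|r\|\ge\kappa_1\epsilon\sqrt K/q, \tag{5.3}$$

$$\langle y,r\rangle+\ell\|r\|^2/\sigma^2\le C_1, \tag{5.4}$$

$$\langle y,r\rangle\le C_1\epsilon q\sqrt K\,\|r\|. \tag{5.5}$$

*Proof.* Regard the output as one last query $(x,0)$, so that there are at most $qT$ queries $(x^k,y^k)$. Fix the first $l_1$ columns of $U$ and $V$ in advance. When query $k$ is made, the first $l_k$ columns have been fixed. Choose the next columns up to number $l_{k+1}$, or all remaining columns if this is the last query. The new columns of $V$ are chosen orthogonal to $x^1,\dots,x^k$, and those of $U$ orthogonal to $E^Ty^1,\dots,E^Ty^k$. Orthonormality can be maintained because $N+qT\le2N$.

For the final matrices, $V^Tx^k$ and $U^TE^Ty^k$ lie in $X_k$. By Proposition 5.1(ii), each answer depends only on columns that were fixed when it was given. The answers are therefore those of a single instance (5.2), and $b_T=0$ at the output.

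Apply $PV^T$ to the vector in (2.2). Since $PD^T=0$ and $\ell s=30\epsilon$, we obtain $\|P\nabla h(v)\|\le1/30$. As $\|r\|=\sigma s\|Dv\|$, Proposition 5.1(iii) gives (5.3).

Now take the inner product of the vector in (2.2) with $sVw$, where $w$ is given by Proposition 5.1(iv). We have $A(sVw)=r$ and $s\|w\|\le6q\|r\|/\sigma$. Hence

$$\langle y,r\rangle+\frac{2\ell}{\sigma^2}\|r\|^2\le\ell s^2|\langle\nabla h(v),w\rangle|+\frac{6\epsilon q}\sigma\|r\|.$$

The first term on the right is at most $13\ell s^2T\le3\Delta$. Since $\epsilon q\le1$, the second is at most $\ell\|r\|^2/\sigma^2+9/\ell$. This proves (5.4). The first term is also at most $30\epsilon\cdot16\sqrt K\cdot6q\|r\|/\sigma$, which proves (5.5). ∎

### 5.2. Complexity results

We use two published theorems.

- Kashin's theorem [10] gives an absolute constant $\kappa_0\in(0,1]$ such that every $\mathbb R^M$, $M\ge2$, has a subspace of dimension $\lfloor M/2\rfloor$ on which $\|r\|_1\ge\kappa_0\sqrt M\|r\|$.
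- By [6], a deterministic method needs $\Omega(L\Delta\epsilon^{-2})$ calls in the worst case to find $x$ with $\|\nabla H(x)\|\le\epsilon$, over functions of arbitrary dimension with $L$-Lipschitz gradient and $H(0)-\inf H\le\Delta$.

**Lemma 5.3.** Let $\gamma=\kappa_0^2/4$ and $md\ge4N$. There is a matrix $E\in\mathbb R^{md\times2N}$ with orthonormal columns such that the following holds. If $r\ne0$ lies in the range of $E$ and $\tau=\|r\|/\sqrt m$, then at least $\gamma m$ of its $m$ blocks of length $d$ satisfy $\gamma\tau\le\|r_j\|\le\tau/\gamma$.

*Proof.* Choose the range of $E$ inside Kashin's subspace. Then $\sum_j\|r_j\|\ge\|r\|_1/\sqrt d\ge\kappa_0m\tau$. The blocks of norm below $\gamma\tau$ contribute at most $\gamma m\tau$ to this sum. Those of norm above $\tau/\gamma$ contribute at most $\gamma\|r\|^2/\tau=\gamma m\tau$. If $J$ blocks remain, they contribute at most $\sqrt{Jm}\,\tau$. Hence $\sqrt{J/m}\ge\kappa_0-2\gamma\ge\kappa_0/2$. ∎

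For $d=1$, the smoothing function of [3] applied to (1.1) is

$$\tilde f(x,\mu)=H(x)+\sum_{j=1}^m\psi\big(\theta_\mu(r_j(x))\big),\qquad \theta_\mu(t)=\begin{cases}|t|,&|t|>\mu,\\ t^2/(2\mu)+\mu/2,&|t|\le\mu.\end{cases}$$

**Theorem 5.4.** There are constants $\kappa,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every deterministic method needs at least the following numbers of oracle calls in the worst case.

(i) For every $d\ge1$, it needs $\kappa\epsilon^{-2}\min\{d^{1/3},\epsilon^{p/2-1}\}$ calls to find an $\epsilon$ KKT point on $\mathcal P_d$.

(ii) On $\mathcal P_1$, it needs $\kappa\epsilon^{p/2-3}$ calls to find $x$ such that $\|\nabla_x\tilde f(x,\mu)\|\le\epsilon$ for some $\mu\in(0,\epsilon]$.

(iii) If $p=1$ and $\varphi(t)=\alpha t$, it needs $\kappa\epsilon^{-5/2}$ calls to find an $\epsilon$ KKT point on instances with a single block of unrestricted size.

*Proof.* In each case we choose $q$, $K$, and $E$, and show that success with fewer than $qT$ calls contradicts Lemma 5.2. The choice of $q$ involves a small constant $\xi\in(0,1]$. It is fixed last, and the constants $\kappa_i$ and $C_i$ do not depend on it. In all three cases $q\le1/\epsilon$. When $K=T$, inequality (5.3) reads

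$$\|r\|\ge\kappa_2/q. \tag{5.6}$$

(i) Let $q=\lfloor\xi\min\{d^{1/3},\epsilon^{p/2-1}\}\rfloor$. If $q=0$, the minimum is less than $1/\xi$, and the claim follows from [6] with $A=0$. Otherwise take $K=T$ and

$$m=\lceil\max\{\epsilon^{-p},4N/d\}\rceil,$$

and let $E$ be given by Lemma 5.3. Suppose that the output is an $\epsilon$ KKT point, and put $\tau=\|r\|/\sqrt m$. By (2.3), (5.4), and $m\epsilon^p\ge1$,

$$\sum_j\langle y_j,z_j\rangle+\frac\ell{\sigma^2}m\tau^2\le(C_1+\alpha)m\epsilon^p. \tag{5.7}$$

Each term $\langle y_j,z_j\rangle=p\|z_j\|^p\varphi'(\|z_j\|^p)$ is nonnegative. In particular, $\tau=O(\epsilon^{p/2})$.

We claim that $\tau\le C_2\epsilon$. This is clear if $\gamma\tau<2\epsilon$. Otherwise, at least $\gamma m$ blocks satisfy $\gamma\tau/2\le\|z_j\|\le2\tau/\gamma$. For small $\epsilon_0$, these blocks have $\varphi'(\|z_j\|^p)\ge\alpha/2$. Then (5.7) yields
$$\gamma\,\frac{p\alpha}2\Big(\frac{\gamma\tau}2\Big)^p\le(C_1+\alpha)\epsilon^p,$$
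which proves the claim.

Combining the claim with (5.6) and $N=3qT$, we obtain

$$\kappa_2^2\le C_2^2q^2\epsilon^2m\le2C_2^2\max\Big\{q^2\epsilon^{2-p},\ 12T\epsilon^2\frac{q^3}d\Big\}\le C_3\xi^2.$$

This is false for small $\xi$.

(ii) Take $q=\lfloor\xi\epsilon^{p/2-1}\rfloor$, $K=T$, and $d=1$. Let $E$ be given by Lemma 5.3 with
$$m\ge\max\{4N,\ C_1\sigma^2/(\ell\gamma^2\epsilon^2)\}.$$
The stated test is (2.2) with

$$y_j=\psi'(\theta_\mu(r_j))\,\frac{r_j}{\max\{|r_j|,\mu\}}.$$

Since $y_jr_j\ge0$, inequality (5.4) and the choice of $m$ give $\tau/\gamma\le\epsilon$. If $|r_j|\le\epsilon$, then $\theta_\mu(r_j)\le\epsilon$. For small $\epsilon_0$ this implies
$$y_jr_j\ge\psi'(\epsilon)r_j^2/\epsilon\ge(p\alpha/2)\epsilon^{p-2}r_j^2.$$
Summing over the indices provided by Lemma 5.3, and using (5.4) and (5.6), we get

$$C_1\ge\frac{p\alpha\gamma^3}2\,\epsilon^{p-2}\|r\|^2\ge\frac{p\alpha\gamma^3\kappa_2^2}{2\xi^2}.$$

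This is again false for small $\xi$.

(iii) Take $E=I$ as a single block, $q=\lfloor\xi\epsilon^{-1/2}\rfloor$, and $K=(5q/\kappa_1)^2$. For small $\epsilon_0$ we have $1\le K\le T$. By (5.3), $\|r\|\ge5\epsilon$. An $\epsilon$ KKT point therefore satisfies

$$\langle y,r\rangle\ge\alpha\|z\|-\alpha\epsilon\ge\alpha\|r\|-2\alpha\epsilon\ge\tfrac35\alpha\|r\|.$$

On the other hand, (5.5) gives $\langle y,r\rangle\le(5C_1\xi^2/\kappa_1)\|r\|$. These inequalities are incompatible for small $\xi$. ∎

Theorems 3.1, 4.2, and 5.4 give the main result.

**Theorem 5.5.** Fix $p\in(0,1]$, a penalty satisfying $(A_\varphi)$, and $L,\sigma,\Delta>0$. For all sufficiently small $\epsilon$, uniformly in $d\ge1$,

$$\mathcal N_d(\epsilon)=\Theta\big(\epsilon^{-2}\min\{d^{1/3},\ \epsilon^{p/2-1}\}\big).$$

For each fixed $d$, the deterministic complexity of finding a strong $\epsilon$ KKT point is also of order $\epsilon^{-2}$.

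**Corollary 5.6.** Consider the saddle problem

$$\min_x\max_{y\in Y}\ \Phi(x,y):=H(x)+\langle y,Ax\rangle,\qquad Y=\{y:\|y\|\le\alpha\},$$

in arbitrary dimensions, where $H\ge0$, $H(0)\le\Delta$, $\nabla H$ is $L$-Lipschitz, and $\|A\|\le\sigma$. Let $N_Y$ denote the normal cone of $Y$. In the worst case, a deterministic method needs $\Omega(\epsilon^{-5/2})$ evaluations of $\Phi$ and $\nabla\Phi$ to find $x$ and $y\in Y$ with

$$\|\nabla_x\Phi(x,y)\|\le\epsilon,\qquad \operatorname{dist}\big(\nabla_y\Phi(x,y),N_Y(y)\big)\le\epsilon.$$

*Proof.* One oracle call determines $\Phi$ and $\nabla\Phi$ at a point. For $y\in Y$, the relation $z\in N_Y(y)$ is equivalent to $y\in\partial(\alpha\|\cdot\|)(z)$. Thus $x$ is an $\epsilon$ KKT point of $H+\alpha\|A\cdot\|$, and Theorem 5.4(iii) applies. ∎

## 6. Conclusions

We have determined the deterministic oracle complexity of (1.1) in arbitrary dimension. The order $\epsilon^{-2}$ that Bian and Chen obtained for separable penalties persists under every linear map of bounded norm, provided that the blocks have bounded size. Reaching it requires giving up the usual smoothed-gradient stopping test. Larger blocks cost a factor $d^{1/3}$ until $d$ is of order $\epsilon^{3p/2-3}$, and only from there on does $p$ enter the exponent.

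Our results do not cover randomized methods or additional constraints. They also leave open the complexity of strong $\epsilon$ KKT points for unrestricted blocks.

## Appendix A. Penalty functions and assumption $(A_\varphi)$

The six penalties considered in [3] vanish at zero and have the derivatives below. Here $\lambda,a>0$, with $a>2$ for SCAD and $a>1$ for MCP.

| Penalty | $\varphi'(t)$ |
|---|---|
| soft thresholding | $\lambda$ |
| logistic | $\lambda a/(1+at)$ |
| fraction | $\lambda a/(1+at)^2$ |
| hard thresholding | $2(\lambda-t)_+$ |
| SCAD | $\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ |
| MCP | $(\lambda-t/a)_+$ |

Each derivative is nonnegative, nonincreasing, Lipschitz continuous, and positive at zero. Hence $(A_\varphi)$ holds.

## Appendix B. Proofs of propositions

We use the elementary inequalities

$$t-\tfrac12\le\chi(t)\le\min\{t_+,t_+^2/2\},\qquad \chi'(t)^2\le2\chi(t),\qquad t\chi'(t)\le\chi(t)+\tfrac12. \tag{B.1}$$

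**Proof of Proposition 2.3.** The function $\chi$ is convex and nondecreasing, so $\theta$ is convex. Its gradient vanishes for $\|r\|\le\epsilon/2$ and equals $\chi'(2\|r\|/\epsilon-1)\,r/\|r\|$ elsewhere. The radial and tangential second derivatives lie in $[0,2/\epsilon]$. The other claims in (i) follow from the definition and (B.1).

The lower bound in (ii) follows from (i). For the upper bound, note that $\theta(r)-3\epsilon/4\le\|r\|$ and that $\psi$ is subadditive and nondecreasing.

For $t\ge3\epsilon/4$, we have $\psi'(t)\le\alpha p(4/3)^{1-p}\epsilon^{p-1}\le\alpha\epsilon^{p-1}$, because $p\le e^{p-1}$. The bound on $\Lambda\epsilon$ follows from (2.1) and (2.5). By concavity, $\psi(t)\ge t\psi(\epsilon)/\epsilon\ge\Lambda\epsilon t$ on $[0,\epsilon]$. ∎

**Proof of Proposition 4.1.** We use the following bound for FISTA [2]. Consider a convex composite problem whose smooth part has a $\beta$-Lipschitz gradient. If the starting point is at distance $e$ from a minimizer, the objective error after $M$ steps is at most $2\beta e^2/M^2$.

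Let $\lambda_i=4^{i-1}L/6$, and let $I$ be the first index with $\lambda_I\ge\beta$. Put $u_0=x$, $Z_0=Q$, and

$$Z_i=Z_{i-1}+\frac{\lambda_i}2\|\cdot-u_{i-1}\|^2,\qquad i=1,\dots,I.$$

Obtain $u_i$ by $\lceil16\sqrt{\beta/\lambda_i}\rceil$ FISTA steps on $Z_i$ from $u_{i-1}$, with smooth part $Q^{(1)}$. Obtain $u$ by one more proximal gradient step on $Z_I$ from $u_I$, with step size $1/\beta$. The total number of steps is $O(\sqrt{\beta/L})$.

Let $x_i^*$ minimize $Z_i$, and put $e_i=\|u_i-x_i^*\|$. Comparing the values of $Z_i$ at $x_i^*$ and $x_{i-1}^*$ shows that $\|x_i^*-u_{i-1}\|\le e_{i-1}$. The FISTA bound and the $\lambda_i$-strong convexity of $Z_i$ then give $e_i\le e_{i-1}/8$. Hence $\|u_i-u_{i-1}\|\le\frac98e_{i-1}$. The proximal gradient map is nonexpansive and fixes $x_I^*$, so $\|u-u_I\|\le2e_I$. It follows that

$$\|u-u_{i-1}\|\le\tfrac74\,8^{1-i}e_0,\qquad \|\nabla Z_I(u)\|\le2\beta\|u-u_I\|\le4\lambda_I8^{-I}e_0\le\tfrac12\lambda_1e_0.$$

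Therefore

$$\|\nabla Q(u)\|\le\|\nabla Z_I(u)\|+\sum_{i=1}^I\lambda_i\|u-u_{i-1}\|\le4\lambda_1e_0=\tfrac23Le_0.$$

The claim follows from $e_0^2\le2(Q(x)-\min Q)/L$. ∎

**Proof of Proposition 5.1.** The linear forms $a_i,b_i$, $1\le i\le T$, are orthonormal, and we differentiate with respect to them. The function $g$ has a Lipschitz gradient and the following properties:

- $|g|\le1$, $0\le\partial_bg\le3/2$, and $0\le\partial_ag\le3/16$;
- both partial derivatives vanish when $b=0$;
- $\partial_bg=0$ when $|b|\ge1$, and $\partial_ag=0$ when $|a|\ge4$;
- $\partial_ag\ge1/16$ when $|b|\ge1$ and $|a|\le3$.

On $[0,\infty)$ we have $0\le\Gamma\le3K/2$ and $0\le\Gamma'\le1$. The derivative $\Gamma'$ is $(1/K)$-Lipschitz, equals $1$ on $[0,K]$, and vanishes on $[2K,\infty)$. By (B.1), $\|\nabla R\|^2\le4R$. Hence

$$\|\nabla W\|\le\sqrt{8K}. \tag{B.2}$$

Write $(Dv)^i$ for the part of $Dv$ in group $i$. By the Cauchy–Schwarz inequality,

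$$\max_lv^i_l-\min_lv^i_l\le2\sqrt{3q}\,\|(Dv)^i\|. \tag{B.3}$$

(i) We have $|h|\le T+3K/2\le5T/2$. Both $G$ and $R$ are sums of fixed functions with Lipschitz gradients, applied to disjoint pairs of variables. Thus $\nabla G$ and $\nabla R$ have absolute Lipschitz constants. Along a segment traversed at unit speed, the derivative of $\nabla W=\Gamma'(R)\nabla R$ is bounded almost everywhere by the Lipschitz constant of $\nabla R$ plus
$$K^{-1}\|\nabla R\|^2\,\mathbf 1_{\{R\le2K\}}\le8.$$
Since $\|D\|\le1$, this proves (i).

(ii) Suppose that $l_k$ belongs to group $i$. Then $b_j=0$ for $j\ge i$, and $a_j=0$ for $j>i$. The partial derivatives of $G(v)$ and $R(\pm v)$ with respect to these variables vanish. Hence $\nabla h(v)\in X_k$. Moreover, $DX_k\subseteq X_k$, and $D^T$ increases the last nonzero index of a vector by at most one. The claim about $b_T$ is immediate.

(iii) Suppose that $\sum_i(a_i-b_i)^2\le2K$. By (B.1), $a-2-\chi(b-1)\le a-b$, and so $R(\pm v)\le K$. Thus $\Gamma'(R(\pm v))=1$.

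Let $i\ge1$ be the first index with $|b_i|<1$. It exists because $b_T=0$, and $|b_{i-1}|\ge1$. Then $\partial h/\partial b_i\le0$, and

$$\frac{\partial h}{\partial a_i}=-\partial_ag(b_{i-1},a_i)-\chi'(a_i-2)-\chi'(-a_i-2)\le-\frac1{16}.$$

The derivative of $h$ along the positive constant unit vector of group $i$ is $(\partial h/\partial a_i+\partial h/\partial b_i)/\sqrt3$. Hence $\|P\nabla h(v)\|\ge1/(16\sqrt3)>1/30$, which contradicts the hypothesis. Using (B.3), we conclude that

$$2K<\sum_i(a_i-b_i)^2\le12q^2\|Dv\|^2.$$

This proves the first claim.

All partial derivatives of $G$ are nonnegative, so $\|\nabla G\|\le\sqrt3\|P\nabla G\|$. By (B.2),

$$\|\nabla h(v)\|\le\sqrt3\Big(\frac1{30}+2\sqrt{8K}\Big)+2\sqrt{8K}\le16\sqrt K.$$

(iv) Let $\nu_i$ be the point nearest to zero in the interval with endpoints $a_i$ and $b_i$. Obtain $w^i$ by subtracting $\nu_i/\sqrt q$ from each entry of $v^i$. Then $Dw=Dv$, and the two linear forms of group $i$ take the values $a_i-\nu_i$ and $b_i-\nu_i$ at $w$. Zero lies between these values, so $w^i$ has a nonnegative entry and a nonpositive entry. By (B.3), $\|w\|\le6q\|Dv\|$.

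Since $|a_i-\nu_i|\le|a_i|$ and $|b_i-\nu_i|\le|b_i|$, the properties of $g$ give $|\langle\nabla G(v),w\rangle|\le3T$. Next, put $\omega_i=a_i-2-\chi(b_i-1)$. Then

$$\langle\nabla R(v),w\rangle=\sum_i\chi'(\omega_i)\big[(a_i-\nu_i)-\chi'(b_i-1)(b_i-\nu_i)\big].$$

Only indices with $\omega_i>0$ contribute. For these, $a_i>\max\{b_i,0\}$, and so $\nu_i=\max\{b_i,0\}$. It follows that $\chi'(b_i-1)(b_i-\nu_i)=0$ and $0\le a_i-\nu_i\le\omega_i+2$. By (B.1),
$$0\le\langle\nabla R(v),w\rangle\le R(v)+3T.$$
Since $\Gamma'(R)=0$ for $R\ge2K$, we obtain $|\langle\nabla W(v),w\rangle|\le2K+3T\le5T$. Replacing $v$ by $-v$ replaces $w$ by $-w$, so the term $W(-v)$ obeys the same bound. The three bounds sum to $13T$. ∎
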